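# Nearly Optimal Agnostic Learning from Immediate Rewards with Linear Hypotheses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing, in each of $m$ trials, one of $n$ alternatives described by feature vectors, when

- each reward is random with range at most $\sigma$, and its expectation is only approximately linear in the features, with an unknown total squared error $\eta$, and
- the features, which may have any dimension, and the errors are chosen by an adaptive adversary.

We give a polynomial-time algorithm with expected regret
$$O\left(\sqrt{mn}+\sqrt{\sigma}\,(n\ln n)^{1/4}m^{3/4}+\sqrt{m\eta}\right).$$
We show that all three terms are necessary, except possibly for the factor $(\ln n)^{1/4}$. For binary-valued rewards with linear success probabilities, this improves the $O(n^{1/2}m^{3/4})$ bound of Abe, Biermann and Long. It also supplies the agnostic extension that they left open.

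**Keywords:** Reinforcement learning, immediate rewards, contextual bandits, agnostic learning, online regression, adaptive adversaries.

## 1 Introduction

A system that selects advertisements, messages or search results sees a few candidates, picks one, and promptly learns how well that one worked. Abe, Biermann and Long [1] modeled this by supposing that the expected reward of a candidate is a linear function of its features. Their bounds depend on the lengths of the feature vectors and the coefficient vector, and not on the number of features.

Advertising shows what else one would like from such a model. Clicks are random, and their probabilities are not exactly linear in any given features. Nobody knows in advance how large the discrepancy is. Also, the candidates offered tomorrow may depend on which ones were clicked today. Our analysis allows all of these at once.

With $m$ trials and $n$ alternatives per trial, [1] showed that the optimal regret has order $\min\{m,\sqrt{mn}\}$ when the rewards are exactly linear. For random binary-valued rewards they proved upper bounds of order $n^{1/2}m^{3/4}$ and $n^{2/5}m^{4/5}$, and a lower bound of order $\min\{m,n^{1/4}m^{3/4}\}$. They asked for an extension to the agnostic case.

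Our main result, Theorem 5, is a polynomial-time algorithm with expected regret
$$O\left(\sqrt{mn}+\sqrt{\sigma}\,(n\ln n)^{1/4}m^{3/4}+\sqrt{m\eta}\right).$$
Here $\sigma$ bounds the range of each reward, so $\sigma=0$ and $\sigma=1$ cover the two settings of [1]. The quantity $\eta$ is the squared error of the linear model, summed over trials and alternatives, and the algorithm is not told its value. Theorem 8 shows that no algorithm, efficient or not, improves on the smaller of this bound and $m$ by more than a factor $O((\ln n)^{1/4})$.

Like the algorithms of [1], ours estimates rewards and then converts the estimates into probabilities. We keep their conversion and change the estimator. A bound on total squared error cannot distinguish an error of $\epsilon$ on every alternative from an error of $\epsilon\sqrt n$ on the best one. We therefore design an estimator that is charged only for the part of each error exceeding $\epsilon$. It uses later rewards to audit its earlier predictions, and takes one gradient step per trial on a convex function built from these audits.

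The rule for converting estimates into probabilities appears in [2, 1]. Foster and Rakhlin [10] developed it into a general reduction to online regression that permits adaptive features. In our setting their reduction gives $O(n^{1/2}m^{3/4})$. We know of no earlier polynomial-time algorithm for adaptive features that improves on the dimension-free bounds of [1] for binary-valued rewards. When the dimension $d$ is small and the features are fixed in advance, regret $\tilde O(\sqrt{dm})$ is possible [4, 6].

For the agnostic case, the closest work is that of Foster, Gentile, Mohri and Zimmert [9], who adapt to unknown errors $\delta_{t,i}$ chosen by an oblivious adversary. With gradient descent as the regression algorithm, their bound has order
$$\sqrt{n\ln m}\;m^{3/4}+\Big(mn\sum_t\max_i\delta_{t,i}^2\Big)^{1/2}.$$
Our term $\sqrt{m\eta}$ is never larger than their second term, and can be smaller by a factor of $\sqrt n$. For noise-free rewards, Auer [3] proved a bound of order $\sqrt{mn}+\sum_{t,i}|\delta_{t,i}|$. His bound is better than ours when there are a few large errors, and ours is better when there are many small ones.

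The closest work on adaptive features is that of Jin [13]. For $n\le d$ and $m\ge d^2$, he determines the optimal regret to be $n^{1/4}\sqrt{dm}$, up to logarithmic factors. His algorithm runs a variant of Exp4 [5] over exponentially many sequences of corrections to a linear predictor. If running time is ignored, the same recipe applied to perceptron corrections can be used to reach $n^{1/4}m^{3/4}$ up to a logarithmic factor. Our contribution is to reach this rate efficiently, together with the optimal dependence on $\sigma$ and on an unknown $\eta$. Other borrowed ideas are credited where they are used.

## 2 Estimating expected rewards

This section concerns prediction alone. In step $t=1,\dots,m$, an estimator holds a weight vector $w_t$. The environment chooses $x_t\in\mathbf R^d$ with $\|x_t\|\le1$, the estimator predicts $\hat y_t=w_t\cdot x_t$, and a reward $z_t$ is revealed.

Let $\mathcal F_t$ represent everything that happens before $z_t$ is drawn. We assume only that, given $\mathcal F_t$, the reward lies in a subinterval of $[-1,1]$ of length at most $\sigma$, where $\sigma\in[0,1]$ is known. Fix $v\in\mathbf R^d$ with $\|v\|\le1$, and write
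$$y_t=\mathbf E(z_t\mid\mathcal F_t),\qquad \xi_t=z_t-y_t,\qquad \delta_t=y_t-v\cdot x_t,\qquad \rho_t=z_t-\hat y_t .$$
Thus $|\xi_t|\le\sigma$. For a tolerance $\epsilon>0$, the loss in step $t$ is
$$\ell_t=(|y_t-\hat y_t|-\epsilon)_+^2,$$
where $a_+=\max\{a,0\}$.

**Theorem 1** *For every $\epsilon>0$ and $L\ge1$, there is a deterministic estimator, using $O(td)$ operations in step $t$, such that for every environment and every $v$ as above,*
$$\mathbf E\sum_{t=1}^m\ell_t\le B+100\,\mathbf E\sum_{t=1}^m\delta_t^2,\qquad\text{where}\quad B=2+\frac{80000\,\sigma^2L}{\epsilon^2}+4m\epsilon^2e^{-L}.$$

The important feature is the factor $e^{-L}$, which will later cancel a factor of $n$. We use different estimators according to whether $2\sigma\le\epsilon$.

### 2.1 The low-noise case

When $2\sigma\le\epsilon$, a conservative update of the kind used in [3, 7] suffices. Algorithm EC (*estimate conservatively*) starts from $w_1=0$ and sets
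$$s_t=\operatorname{sign}(\rho_t)(|\rho_t|-\sigma)_+,\qquad w_{t+1}=w_t+s_tx_t/2 .$$

**Proof of Theorem 1 when $2\sigma\le\epsilon$:** We have $v\cdot x_t-\hat y_t=\rho_t-\xi_t-\delta_t$ and $s_t(\rho_t-\xi_t)\ge s_t^2$. Hence
$$\|w_t-v\|^2-\|w_{t+1}-v\|^2\ge s_t(v\cdot x_t-\hat y_t)-\tfrac14s_t^2\ge\tfrac34s_t^2-s_t\delta_t\ge\tfrac12s_t^2-\delta_t^2 .$$
Summing gives $\sum_ts_t^2\le2+2\sum_t\delta_t^2$. Finally, $|y_t-\hat y_t|-\epsilon\le|\rho_t|-\sigma$, so $\ell_t\le s_t^2$. □

### 2.2 The high-noise case

Now suppose that $\epsilon<2\sigma$. Set
$$\alpha=\frac{\epsilon^2}{1600\sigma^2L},\qquad\lambda=\frac{12}{\alpha},\qquad\kappa=\frac{\epsilon}{2\alpha},\qquad\tau=\frac{\epsilon}{2L}.$$
These choices satisfy
$$\alpha\le\frac1{400},\qquad\kappa\alpha=\frac\epsilon2\le\sigma,\qquad\kappa\tau=400\sigma^2,\qquad8\sigma\alpha\le\tau.\tag{1}$$
Define
$$\psi(c)=\begin{cases}\tau^2e^{c/\tau}&\text{if }c\le0,\\ \tau^2+\tau c+c^2/2&\text{if }c\ge0.\end{cases}$$
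This function is increasing and twice continuously differentiable, with $\psi''(c)=\min\{1,e^{c/\tau}\}$. For all $c$ and $h$,
$$\psi(c)\ge c_+^2/2,\qquad\psi'(c)\ge\tau\psi''(c),\qquad\psi''(c+h)\le e^{|h|/\tau}\psi''(c).\tag{2}$$

To absorb the errors $\delta_t$, we give each step a coordinate of its own, as in [12]. Regard $\mathbf R^d$ as a subspace of $\mathbf R^{d+m}$, let $e_1,\dots,e_m$ be the additional unit coordinate vectors, and put
$$X_t=x_t+e_t/\sqrt{2\alpha}.$$

Algorithm EH (*estimate with hindsight*) keeps two *audits* of each past prediction, one for each direction of error. At the start of step $t$, the audits are indexed by $J_t=\{(s,+),(s,-):s<t\}$. Audit $j$ is an affine function $f_{j,t}$ on $\mathbf R^{d+m}$, whose gradient we call $r_{j,t}$. The algorithm also keeps numbers $g_1,\dots,g_{t-1}$, and defines
$$\Phi_t(u)=\frac\lambda2\|u\|^2+\sum_{s<t}g_s(z_s-X_s\cdot u)-\sum_{j\in J_t}\psi(f_{j,t}(u)).$$
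It starts from $w_1=0\in\mathbf R^{d+m}$. After seeing $z_t$, it

- computes $\beta_{j,t}=\alpha\,r_{j,t}\cdot X_t$ for each $j\in J_t$, and sets
$$f_{j,t+1}(u)=f_{j,t}(u)+\beta_{j,t}(z_t-X_t\cdot u)-\kappa\beta_{j,t}^2,$$
- sets $g_t=\sum_{j\in J_t}\beta_{j,t}\,\psi'(f_{j,t}(w_t))$,
- opens the audits $f_{(t,\pm),t+1}(u)=\pm(x_t\cdot u-\hat y_t)-\epsilon/2$, and
- sets $w_{t+1}=w_t-\nabla\Phi_{t+1}(w_t)/\lambda$.

By induction, $w_t$ and all the $r_{j,t}$ are orthogonal to $e_t,\dots,e_m$. In particular, $X_t\cdot w_t=\hat y_t$ and $\beta_{j,t}=\alpha\,r_{j,t}\cdot x_t$. Appendix A verifies the running time.

An audit measures how wrong a past prediction would have been if $u$ were the true coefficient vector. Its update gradually replaces dependence on $u$ by dependence on observed rewards, while changing little at the true vector. This keeps $\Phi_t$ convex, although convex functions are being subtracted. The linear part of the update is the decorrelation recursion that Deshpande, Mackey, Syrgkanis and Taddy [8] used to obtain confidence intervals from adaptively collected data. Favoring hypotheses under which the learner did badly is in the spirit of Zhang's feel-good term [17].

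The proof uses two lemmas. The first controls the gradients of the audits.

**Lemma 2** *For each audit $j$, we have $|\beta_{j,t}|\le\alpha$ and $\sum_t\beta_{j,t}^2\le\alpha$. For every $t\le m+1$ and every vector $u$,*
$$\sum_{j\in J_t}(r_{j,t}\cdot u)^2\le\frac6\alpha\|u\|^2=\frac\lambda2\|u\|^2.\tag{3}$$
*Consequently, the eigenvalues of the Hessian of $\Phi_t$ lie in $[\lambda/2,\lambda]$ everywhere.*

**Proof:** Let $P_t=I-\alpha X_tX_t^\top$. Since $\alpha\|X_t\|^2\le\alpha+1/2\le1$,
$$\|P_tu\|^2\le\|u\|^2-\alpha(X_t\cdot u)^2.\tag{4}$$
We have $r_{j,t+1}=P_tr_{j,t}$, so $\|r_{j,t+1}\|^2\le\|r_{j,t}\|^2-\beta_{j,t}^2/\alpha$. Each gradient starts with length at most 1, and $\beta_{j,t}=\alpha\,r_{j,t}\cdot x_t$. The two claims about $\beta_{j,t}$ follow.

For $s<t$, let $u_s=P_{s+1}\cdots P_{t-1}u$, so that $r_{(s,\pm),t}\cdot u=\pm x_s\cdot u_s$. As $u_{s-1}=P_su_s$, telescoping (4) gives
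$$\sum_{s<t}(X_s\cdot u_s)^2\le\|u\|^2/\alpha.$$
The matrices $P_{s+1},\dots,P_{t-1}$ are symmetric and fix $e_s$, so
$$x_s\cdot u_s=X_s\cdot u_s-(e_s\cdot u)/\sqrt{2\alpha}.$$
By the triangle inequality,
$$\sum_{s<t}(x_s\cdot u_s)^2\le(1+1/\sqrt2)^2\|u\|^2/\alpha\le3\|u\|^2/\alpha.$$
Counting both signs gives (3). The last claim follows because $0\le\psi''\le1$. □

The second lemma shows that $\Phi_t$ cannot become very negative. It holds for every outcome of the rewards.

**Lemma 3** *For every $u\in\mathbf R^{d+m}$,*
$$\Phi_{m+1}(u)\ge-\frac18\sum_{t=1}^m\ell_t-2m\tau^2e^{-L}.$$

**Proof:** Let
$$M_t=\Phi_t(w_t)-\frac3\lambda\|\nabla\Phi_t(w_t)\|^2.$$
Then $M_1=0$. By Lemma 2, $\min_u\Phi_t(u)\ge\Phi_t(w_t)-\|\nabla\Phi_t(w_t)\|^2/\lambda\ge M_t$. It therefore suffices to prove
$$M_t-M_{t+1}\le\ell_t/8+2\tau^2e^{-L}.\tag{5}$$

Fix $t$, and let $G=\nabla\Phi_{t+1}(w_t)$. The bounds on the Hessian give
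$$\Phi_{t+1}(w_{t+1})\ge\Phi_{t+1}(w_t)-\frac{3}{4\lambda}\|G\|^2,\qquad\|\nabla\Phi_{t+1}(w_{t+1})\|\le\frac12\|G\|.$$
Hence
$$M_{t+1}\ge\Phi_{t+1}(w_t)-\frac3{2\lambda}\|G\|^2.\tag{6}$$

For $j\in J_t$, write $\beta_j=\beta_{j,t}$, $c_j=f_{j,t}(w_t)$ and $h_j=\beta_j\rho_t-\kappa\beta_j^2$. Then $f_{j,t+1}(w_t)=c_j+h_j$. Both new audits have value $-\epsilon/2=-L\tau$ at $w_t$. Also, $g_t\rho_t=\sum_j\psi'(c_j)(h_j+\kappa\beta_j^2)$. Thus
$$\Phi_t(w_t)-\Phi_{t+1}(w_t)=2\tau^2e^{-L}+\sum_{j\in J_t}\left(\psi(c_j+h_j)-\psi(c_j)-\psi'(c_j)h_j-\kappa\beta_j^2\psi'(c_j)\right).\tag{7}$$

The contributions of the two new audits to $G$ cancel. Using $r_{j,t+1}=r_{j,t}-\beta_jX_t$ and the definition of $g_t$, we get
$$G=\nabla\Phi_t(w_t)-D,\qquad D=\sum_{j\in J_t}\left(\psi'(c_j+h_j)-\psi'(c_j)\right)r_{j,t+1}.$$
A matrix and its transpose have the same operator norm, so (3) implies
$$\|D\|^2\le\frac\lambda2\sum_{j\in J_t}\left(\psi'(c_j+h_j)-\psi'(c_j)\right)^2.\tag{8}$$

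Let $S_j\le1$ be the maximum of $\psi''$ between $c_j$ and $c_j+h_j$. The first three terms of each summand in (7) total at most $S_jh_j^2/2$. Each summand in (8) is at most $S_jh_j^2$. Combine (6), (7) and (8) with $\|G\|^2\le2\|\nabla\Phi_t(w_t)\|^2+2\|D\|^2$, and then use (1) and (2). The result is
$$M_t-M_{t+1}\le2\tau^2e^{-L}+\sum_{j\in J_t}\left(2S_jh_j^2-400\sigma^2\beta_j^2\psi''(c_j)\right).\tag{9}$$
Since $\kappa|\beta_j|\le\sigma$, we have $|h_j|\le|\beta_j|(|\rho_t|+\sigma)$. There are two cases.

**Case 1** ($|\rho_t|\le7\sigma$). Here $|h_j|\le8\sigma|\beta_j|\le\tau$, so $S_j\le e\,\psi''(c_j)$ by (2). Since $128e<400$, no summand in (9) is positive.

**Case 2** ($|\rho_t|>7\sigma$). Here
$$|\rho_t|+\sigma\le2(|\rho_t|-3\sigma)\le2(|y_t-\hat y_t|-\epsilon),$$
so $h_j^2\le4\beta_j^2\ell_t$. Applying (3) to $x_t$ gives $\sum_j\beta_j^2\le6\alpha$. The sum in (9) is therefore at most $48\alpha\ell_t\le\ell_t/8$.

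In both cases (5) holds. □

**Proof of Theorem 1 when $\epsilon<2\sigma$:** We apply Lemma 3 at the random point
$$V=v+\sqrt{2\alpha}\sum_t\delta_te_t.$$
We have $X_t\cdot V=y_t$ and $\|V\|^2\le1+2\alpha\sum_t\delta_t^2$. Hence
$$\Phi_{m+1}(V)\le\frac6\alpha+12\sum_t\delta_t^2+\sum_tg_t\xi_t-\sum_{j\in J_{m+1}}\psi(f_{j,m+1}(V)).\tag{10}$$

Let $N_s=\sum_{t>s}\beta_{(s,+),t}\,\xi_t$. Note that $\beta_{(s,-),t}=-\beta_{(s,+),t}$, that $x_s\cdot V=y_s-\delta_s$, and that $\kappa\sum_t\beta_{j,t}^2\le\epsilon/2$. Therefore
$$f_{(s,\pm),m+1}(V)\ge\pm(y_s-\hat y_s+N_s-\delta_s)-\epsilon .$$
By (2), the two audits of step $s$ together contribute at least
$$\tfrac12\left(|y_s-\hat y_s+N_s-\delta_s|-\epsilon\right)_+^2\ge\tfrac14\left(|y_s-\hat y_s+N_s|-\epsilon\right)_+^2-\tfrac12\delta_s^2$$
to the last sum in (10).

The coefficients $g_t$ and $\beta_{j,t}$ are $\mathcal F_t$-measurable. They are bounded, being continuous functions of bounded data. Thus $\mathbf E(g_t\xi_t)=0$ and $\mathbf E(N_s\mid\mathcal F_s)=0$. Since $y_s-\hat y_s$ is $\mathcal F_s$-measurable, Jensen's inequality gives
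$$\mathbf E\left(|y_s-\hat y_s+N_s|-\epsilon\right)_+^2\ge\mathbf E\,\ell_s.$$
Taking expectations in (10) and in Lemma 3, we obtain
$$-\frac18\mathbf E\sum_t\ell_t-2m\tau^2e^{-L}\le\frac6\alpha+\frac{25}2\mathbf E\sum_t\delta_t^2-\frac14\mathbf E\sum_t\ell_t .$$
Hence $\mathbf E\sum_t\ell_t\le48/\alpha+16m\tau^2e^{-L}+100\,\mathbf E\sum_t\delta_t^2$. The first two terms total at most $B$. □

### 2.3 A tail bound

Because Theorem 1 tolerates adaptively chosen errors, it implies a tail bound. The proof follows Marton's change-of-measure argument [15].

**Corollary 4** *For every $b>0$, with probability at least $1-e^{-b}$,*
$$\sum_t\ell_t\le2B+400\sum_t\delta_t^2+201b.$$

**Proof:** Suppose the inequality fails with probability $p>0$, and let $\mathbf E'$ denote expectation conditioned on its failure. Put $\zeta_t=\mathbf E'(z_t\mid\mathcal F_t)-y_t$, choosing a version with $|\zeta_t|\le1$. Let $Y=\sum_t(4\zeta_t\xi_t-2\zeta_t^2)$. Since $\sigma\le1$, Hoeffding's lemma gives $\mathbf E\,e^Y\le1$. Hence
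$$2\,\mathbf E'\sum_t\zeta_t^2=\mathbf E'Y\le\ln\mathbf E'e^Y\le\ln(1/p).$$

Conditioning does not enlarge the range of any reward, and the estimator is deterministic. So Theorem 1 applies to the conditioned process, whose means are $y_t+\zeta_t$ and whose errors are $\delta_t+\zeta_t$. Its losses $\ell'_t$ satisfy $\ell_t\le2\ell'_t+2\zeta_t^2$. It follows that
$$\mathbf E'\sum_t\ell_t\le2B+400\,\mathbf E'\sum_t\delta_t^2+402\,\mathbf E'\sum_t\zeta_t^2\le2B+400\,\mathbf E'\sum_t\delta_t^2+201\ln(1/p).$$
Comparing this with the event on which we conditioned gives $b\le\ln(1/p)$. □

## 3 Random rewards in the agnostic case

We now return to choosing among alternatives. The algorithm knows $m,n\ge2$ and $\sigma\in[0,1]$. At the start of trial $t$, an adversary who has seen the entire past chooses, for each $i\in\{1,\dots,n\}$,

- a feature vector $x_{t,i}\in\mathbf R^d$ of length at most 1, and
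- a distribution for the reward $z_{t,i}$, supported in a subinterval of $[-1,1]$ of length at most $\sigma$, whose mean we call $y_{t,i}$.

The algorithm sees the feature vectors, chooses $a_t$, and observes only $z_{t,a_t}$. Its regret is
$$R=\sum_{t=1}^m\left(\max_iy_{t,i}-y_{t,a_t}\right).$$
For a fixed vector $v$ of length at most 1, let
$$\eta=\sum_{t=1}^m\sum_{i=1}^n(y_{t,i}-v\cdot x_{t,i})^2.$$
Against an adaptive adversary, $\eta$ is a random variable. The binary-valued model of [1] has $\sigma=1$ and $\eta=0$.

### 3.1 Algorithm

We call our algorithm RAH, for *random* rewards in the *agnostic* case using *hindsight*. It runs several levels, corresponding to increasing guesses at $\eta$. Higher levels are consulted less often, and the lowest level is discarded when its guess is refuted. Layers of this kind have been used against corrupted rewards in [14, 16].

Let
$$\gamma_0=\max\left\{\sqrt{n/m},\ \left(\sigma^2n\ln(en)/m\right)^{1/4}\right\}.$$
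We may assume $\gamma_0<1$, since otherwise our bound follows from $R\le2m$. Put $C_0=10^6$ and
$$\gamma_j=4^j\gamma_0,\qquad q_j=8^{-j}/2,\qquad\theta_j=40(j+1)3^j\sqrt m .$$
The levels are $0,\dots,K$, where $K$ is the least index with $\gamma_K\ge1$.

#### 3.1.1 The levels

Level $j$ runs the estimator of Theorem 1 with $\epsilon=\gamma_j$ and $L=L_j=\ln(en/q_j)$. In trial $t$, it

- lets $\bar y_i$ be the point of $[-1,1]$ nearest to $w_t\cdot x_{t,i}$,
- sets $\Delta_i=\max_{i'}\bar y_{i'}-\bar y_i$ and
$$\omega^j_{t,i}=\frac{\gamma_j}{n(\gamma_j+\Delta_i)},$$
- proposes the distribution $p^j_t$ that gives mass $\omega^j_{t,i}$ to each $i$ and adds the remaining mass to an alternative with $\Delta_i=0$.

#### 3.1.2 Combining the levels

The trials are divided into epochs, starting with epoch 0. In epoch $k$, the *active* levels are $k,\dots,K$. Set $\pi_j=q_j$ for $j>k$, and $\pi_k=1-\sum_{j>k}q_j\ge q_k$. In each trial, Algorithm RAH

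- draws an active level $j$ according to $\pi$, and draws $a_t$ from $p^j_t$,
- flips a coin with probability $q_j\omega^j_{t,a_t}/(\pi_jp^j_{t,a_t})$ of heads, and then observes $z_{t,a_t}$,
- passes $(x_{t,a_t},z_{t,a_t})$ to the estimator of level $j$ if the coin shows heads, and passes the dummy example $(0,0)$ to every estimator that has received nothing,
- adds $z_{t,a_t}/\pi_j$ to a total $Z_j$, all totals being zero at the start of an epoch, and
- moves to epoch $k+1$ if some pair of active levels $j<j'$ satisfies
$$Z_{j'}-Z_j>2C_0\gamma_jm+2\theta_{j'}.\tag{11}$$

An active level $j$ thus learns from alternative $i$ with probability exactly $q_j\omega^j_{t,i}\le q_j/n$. This cap applies to the apparently best alternative too, which keeps a factor of $n$ out of the term involving $\eta$.

### 3.2 Upper bounds

Our main result is the following.

**Theorem 5** *There is an absolute constant $C$ such that, for every $d$, every adversary and every fixed $v$ with $\|v\|\le1$, Algorithm RAH satisfies*
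$$\mathbf E(R)\le C\left(\sqrt{mn}+\sqrt\sigma\,(n\ln n)^{1/4}m^{3/4}+\mathbf E\sqrt{m\eta}\right).$$
*It uses $O((m+n)d\log m)$ operations per trial.*

We first bound the regret of the distributions proposed by one level. Write
$$\mathrm{reg}^j_t=\max_iy_{t,i}-\sum_ip^j_{t,i}y_{t,i}.$$

**Lemma 6** *Fix a level $j$, and let $\ell_{t,i}=(|y_{t,i}-\bar y_i|-\gamma_j)_+^2$, where $\bar y_i$ is that level's estimate in trial $t$. Then*
$$\mathrm{reg}^j_t\le6\gamma_j+\frac n{2\gamma_j}\sum_i\omega^j_{t,i}\ell_{t,i}.$$

**Proof:** Drop the indices $t$ and $j$, and let $W=\frac n{4\gamma}\sum_i\omega_i\ell_i$. By the inequality of arithmetic and geometric means,
$$|y_i-\bar y_i|\le\gamma+\sqrt{\ell_i}\le\gamma+(\gamma+\Delta_i)+\frac{\ell_i}{4(\gamma+\Delta_i)}\le2\gamma+\Delta_i+W.$$
Writing $\bar y=\max_i\bar y_i$, we get, for every $i$,
$$\bar y-2\Delta_i-2\gamma-W\le y_i\le\bar y+2\gamma+W.$$
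Since $\sum_ip_i\Delta_i=\sum_i\omega_i\Delta_i\le\gamma$, the regret is at most $6\gamma+2W$. □

**Lemma 7** *For each level $j$, there is an event $\mathcal E_j$, of probability at least $1-(2j+5)e^{-2j-2}$, on which both of the following hold.*

*(a) The sum of $\mathrm{reg}^j_t$ over all trials in which $j$ is active is at most $C_0(\gamma_jm+\eta/\gamma_j)$.*

*(b) After every trial, for every active level $j'\le j$, the total $Z_{j'}$ is within $\theta_j$ of $\sum_t\sum_ip^{j'}_{t,i}y_{t,i}$, where $t$ ranges over the current epoch so far.*

**Proof:** Let $b=2(j+1)$. In this proof, conditional expectations are taken just after the adversary's move in trial $t$.

For (a), drop the index $j$. If $U_t\in[0,4]$ has conditional mean $\mu_t$, then each of
$$\sum_t\mu_t\le2\sum_tU_t+8b,\qquad\sum_tU_t\le2\sum_t\mu_t+4b\tag{12}$$
holds with probability at least $1-e^{-b}$. This follows from Markov's inequality for the exponential supermartingales given by $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$.

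Apply the first inequality with $U_t=\ell_{t,a_t}$ if the level receives a real example, and $U_t=0$ otherwise. Clipping cannot increase an error, so $U_t$ is at most the estimator's loss $\ell_t$. While the level is active, $\mu_t=q\sum_i\omega_{t,i}\ell_{t,i}$.

Apply the second inequality to the squared errors $\delta_t^2$ of the examples that the estimator receives. Dummy examples have $\delta_t=0$, so these conditional means sum to at most $q\eta/n$.

Together with Corollary 4, this shows that with probability at least $1-3e^{-b}$,
$$q\sum_{t\text{ active}}\sum_i\omega_{t,i}\ell_{t,i}\le4B+1600\,q\eta/n+3610\,b.$$
By Lemma 6, the sum in (a) is then at most
$$6\gamma m+\frac{800\eta}\gamma+\frac n{2\gamma q}(4B+3610\,b).\tag{13}$$
We have $n/q=2\cdot8^jn$, $\gamma=4^j\gamma_0$ and $L\le2(j+1)\ln(en)$. The definition of $\gamma_0$ therefore gives
$$\frac nq(2+b)\le8\gamma^2m,\qquad\frac nq\cdot\frac{\sigma^2L}{\gamma^2}\le4\gamma^2m,\qquad\frac nq\,m\gamma^2e^{-L}\le\gamma^2m.$$
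So the last term of (13) is at most $7\cdot10^5\gamma m$, which proves (a).

For (b), fix $j'\le j$. Consider the amounts added to $Z_{j'}$, minus their conditional means, over the whole run. These are martingale differences, bounded by $2/q_j$ in absolute value, with conditional variances at most $1/q_j$. By Freedman's maximal inequality [11], with probability at least $1-2e^{-b}$ all their partial sums have absolute value at most
$$\sqrt{\frac{2mb}{q_j}}+\frac{4b}{3q_j}\le3(j+1)3^j\sqrt m+16(j+1)2^j\sqrt m\le\frac{\theta_j}2.$$
Here we used $4^j\le4/\gamma_0\le3\sqrt m$. A sum over part of an epoch is a difference of two partial sums. A union bound over $j'\le j$ finishes the proof. □

**Proof of Theorem 5:** Let $j^*$ be the least level $j$ such that $\gamma_j^2m\ge\eta$ and all of $\mathcal E_j,\dots,\mathcal E_K$ hold. If there is none, let $j^*=K+1$.

Let $\bar R$ be the sum over trials of $\sum_j\pi_j\,\mathrm{reg}^j_t$, so that $\mathbf E(\bar R)=\mathbf E(R)$. We claim that $\bar R=O(\gamma_{j^*}m)$ always. If $j^*=K+1$, this follows from $\bar R\le2m$, so assume $j^*\le K$.

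Let $R_j(k)$ be the sum of $\mathrm{reg}^j_t$ over epoch $k$. By Lemma 7(a),
$$\sum_{k\le j}R_j(k)\le2C_0\gamma_jm\qquad\text{for all }j\ge j^*.\tag{14}$$
Each $\mathrm{reg}^j_t$ is nonnegative. Hence (14) and Lemma 7(b) show that (11) never holds for $j^*\le j<j'$. The algorithm therefore never goes beyond epoch $j^*$.

Consider an epoch $k\le j^*$. Just before its last trial, (11) was false for every pair. Using Lemma 7(b) for level $j^*$, and allowing 2 for the last trial, we get, for $k\le j<j^*$,
$$R_j(k)\le R_{j^*}(k)+2C_0\gamma_jm+4\theta_{j^*}+2.$$
By (14), this inequality also holds for $j\ge j^*$. In epoch $k$,
$$\sum_j\pi_j\gamma_j\le\gamma_k+\sum_jq_j\gamma_j\le\gamma_k+\gamma_0\le2\gamma_k.$$
So the epoch contributes at most $R_{j^*}(k)+4C_0\gamma_km+4\theta_{j^*}+2$ to $\bar R$. Summing over epochs and using (14) again,
$$\bar R\le8C_0\gamma_{j^*}m+(j^*+1)(4\theta_{j^*}+2).$$
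Since $\sqrt m\le\gamma_0m$ and $(j+1)^23^j=O(4^j)$, the claim follows.

If $j^*>0$, then either $\gamma_{j^*-1}^2m<\eta$ or $\mathcal E_{j^*-1}$ fails. Consequently,
$$\mathbf E(\gamma_{j^*})\le\gamma_0+4\,\mathbf E\sqrt{\eta/m}+\gamma_0\sum_{j\ge0}4^{j+1}(2j+5)e^{-2j-2}.$$
The series converges because $4<e^2$. Thus $\mathbf E(R)=O(\gamma_0m+\mathbf E\sqrt{m\eta})$, which is the stated bound. There are $O(\log m)$ levels, and each uses $O((m+n)d)$ operations per trial. □

When $\eta$ is known to be zero, one level is enough. Take $q=1$, $L=\ln(en)$ and $\epsilon=\gamma=12\gamma_0$. Lemma 6 and Theorem 1 then give $\mathbf E(R)\le6\gamma m+nB/(2\gamma)\le105\,\gamma_0m$. For binary-valued rewards and $m\ge n$, this is $105\,(n\ln(en))^{1/4}m^{3/4}$.

### 3.3 Lower bounds

Each term of Theorem 5 is needed, even against an adversary who fixes everything in advance. The first term comes from [1], and the second from rescaling a construction in that paper.

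**Theorem 8** *There is a constant $c>0$ with the following property. For all $m,n\ge2$, $\sigma\in[0,1]$ and $\eta_0\ge0$, and every algorithm, there are a dimension $d$, a vector $v$ with $\|v\|\le1$, and an oblivious adversary with $\eta\le\eta_0$, for which*
$$\mathbf E(R)\ge c\min\left\{m,\ \sqrt{mn}+\sqrt\sigma\,n^{1/4}m^{3/4}+\sqrt{m\eta_0}\right\}.$$

**Proof:** It suffices to treat the three terms separately. We may use random instances, since some fixed instance is at least as hard as the average.

For noise-free, exactly linear rewards, Theorem 5 of [1] gives a lower bound of order $\min\{m,\sqrt{mn},d\}$. Taking $d=m$ gives the first term.

For the third term, let $v$ and all feature vectors be zero. In each trial, give a fresh uniformly random alternative the reward $\min\{1,\sqrt{\eta_0/m}\}$, and give the others 0. Then $\eta\le\eta_0$, and the expected regret is at least $\frac12\min\{m,\sqrt{m\eta_0}\}$.

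The second term is at most the first when $\sigma^2m\le n$. Otherwise let $T=\lceil\sigma\sqrt{mn}\rceil$, so that $n\le T\le m$. We use the following result of [5], restated as Lemma 18 in [1]. Suppose one of $n$ slot machines, chosen uniformly, pays with probability $\frac12+\frac14\sqrt{n/T}$, and the others pay with probability $\frac12$. Then every algorithm has expected regret at least $c'\sqrt{nT}$ over $T$ plays, for an absolute constant $c'>0$.

Run $\lfloor m/T\rfloor$ independent copies of this problem in succession, with rewards $\pm\sigma/2$ in place of 1 and 0. Use zero features and rewards in any remaining trials. Give every machine of every copy its own unit coordinate vector as its feature vector. The expected rewards are then exactly linear, with
$$\|v\|^2\le\frac mT\cdot\frac{\sigma^2n}{16T}\le1.$$
Earlier copies reveal nothing about later ones. Since $T\le2\sigma\sqrt{mn}$, the expected regret is at least
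$$\left\lfloor\frac mT\right\rfloor\sigma c'\sqrt{nT}\ge\frac{c'}{2\sqrt2}\sqrt\sigma\,n^{1/4}m^{3/4}.\qquad\square$$

## 4 Conclusions and future work

We have shown that a polynomial-time algorithm comes within a factor $O((\ln n)^{1/4})$ of the optimal dimension-free regret, jointly in $m$, $n$, $\sigma$ and $\eta$. It does so against an adaptive adversary and without knowing $\eta$. When the first or third term of the bound dominates, the algorithm is optimal up to a constant factor.

We have not determined whether the factor $(\ln n)^{1/4}$ is necessary for adaptive features, and our constants are large. Our estimator also stores all past examples, whereas the Widrow-Hoff algorithms of [1] use $O(nd)$ time per trial. It would be useful to know whether the same regret is possible at that cost, and whether knowledge of $\sigma$ can be dispensed with.

## A The running time of Algorithm EH

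We count arithmetic operations and evaluations of elementary functions on real numbers. The algorithm stores $w_t$, the past examples, the numbers $g_s$, and the values $f_{j,t}(w_t)$. It does not store the gradients $r_{j,t}$.

Each $X_s$ has at most $d+1$ nonzero coordinates, so applying $P_s=I-\alpha X_sX_s^\top$ to a vector in place takes $O(d)$ operations. Each of the following therefore takes $O(td)$ operations.

- Given $u$, compute all the products $r_{j,t}\cdot u$, using the recursion $u_{s-1}=P_su_s$ from the proof of Lemma 2.
- Given numbers $a_j$, compute $\sum_{j\in J_t}a_jr_{j,t}$. Start from $u=0$ and, for $s=1,\dots,t-1$, replace $u$ by $P_su+(a_{(s,+)}-a_{(s,-)})x_s$.

A step of EH uses the first procedure to obtain the $\beta_{j,t}$, and hence $g_t$ and the values $f_{j,t+1}(w_t)$. It uses the second to obtain $\nabla\Phi_{t+1}(w_t)$. Finally, it applies the first to $w_{t+1}-w_t$ to obtain the values $f_{j,t+1}(w_{t+1})$. The total is $O(td)$.
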